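# A Real-Zero Test for Stabilizing PWA Systems with Uncertain One-Sided Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Piecewise-Affine (PWA) systems made of a known stabilizable linear mode and finitely many one-sided walls, whose positions and stiffnesses are unknown and time-varying. The walls may come up to the equilibrium, and the input is unconstrained. We show that only real zeros $z\ge1$ with a non-negative output direction can obstruct robust stabilization. A one-sided small-gain inequality, imposed at these zeros alone, yields a continuous piecewise-linear policy that is globally exponentially stabilizing. Under a rank condition satisfied by almost all systems, the same test decides exactly whether every stiffness bound can be tolerated by some causal policy. For a class of systems with force measurements and one dominant zero, we obtain the stiffness margin in closed form.

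## I. Introduction

A linear plant that can touch $p$ soft walls evolves as the Piecewise-Affine (PWA) system

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+D\lambda(t),\\
[\lambda(t)]_i&=k_i(t)\max\{0,\;C_ix(t)-d_i(t)\},\qquad i=1,\dots,p,
\end{aligned}\tag{1}
$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$ and contact force $\lambda(t)\in\mathbb R^p$. When the stiffnesses $k_i(t)$ and positions $d_i(t)$ are unknown, so are the affine pieces and the partition, which can have $2^p$ regions.

Stability of PWA systems is commonly certified by matrix inequalities, written either on an explicit partition [2] or in terms of the forces and their complementarity relations [3], [4]. Nair and Stürz [1] extended the second approach to uncertain, time-varying partitions through Difference-of-Convex (DC) decompositions. Their conditions are sufficient, so infeasibility does not reveal whether the plant or the method is at fault. Set recursions [5] and hierarchies of matrix inequalities [6] address conservatism for uncertain and switched linear systems, but they treat one uncertainty bound at a time.

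A more basic question is which plants tolerate *every* uncertainty bound. For continuous-time linear systems, matching conditions and their generalizations give classical answers [7], [8]. In discrete time the power of feedback is more limited [9]. Even $x(t+1)=\delta(t)x(t)+u(t)$ with $|\delta(t)|\le1$ cannot be stabilized by state feedback.

In this article we show that one-sided uncertainty behaves differently, since the controller can retreat from a wall. We assume that $(A,B)$ is known and stabilizable, that inputs are unconstrained, and that $k_i(t)\in[0,\kappa]$ and $d_i(t)\in[0,\bar d]$ vary arbitrarily. A *contact zero* is a real zero $z\ge1$ of $(A,B,C)$ with a non-negative output direction. At such a zero each wall has a *rebound*, the least discounted penetration caused by a unit force from that wall. Our results are the following.

1. If every contact zero involves a wall with a small enough rebound, then a continuous piecewise-linear policy stabilizes (1) (Theorem 1(i)).
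2. Under a rank condition that holds for almost all $(A,B,C)$, every $\kappa$ is tolerable if and only if every contact zero involves a wall with zero rebound. Necessity holds against all causal policies (Theorem 1(ii), (iii)).
3. State feedback tolerates Lipschitz uncertainty of any size outside the cone $\{Cx\le0\}$ if and only if there is no contact zero. No rank condition is needed here (Corollary 1).
4. The margin has a closed form if the forces are measured and act no faster than the inputs, and there is a single, dominant contact zero (Corollary 2 gives the exact rank hypotheses).

Real eigenvalues and zeros with sign-constrained directions are known to govern constrained controllability [10], [11], [13] and the stabilizability of continuous-time bimodal systems [12]. These are the closest results we know, and the notion of a contact zero comes from them. All of them concern known dynamics. The rebound is a one-sided, discounted version of the norm used in $\ell_1$ robust control [14]. We also use disturbance feedback [15], polyhedral Lyapunov recursions [5], [16], and a fixed-point argument of Krein–Rutman type. What is new is the reduction of the small-gain condition to the contact zeros, and its converse for time-varying walls.

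Section II fixes notation and Section III states the problem. Section IV introduces the test, and Section V proves the main theorem. Section VI treats two examples.

## II. Notation

$[x]_i$ is the $i$th entry of $x$ and $e_i$ is the $i$th unit vector. $C_i$ is the $i$th row of $C$, and $D_i$ is the $i$th column of $D$. $C_{\mathcal I}$ collects the rows indexed by $\mathcal I$. Inequalities and $x_+=\max\{0,x\}$ are entrywise. The norm $\|\cdot\|$ is Euclidean.

$\ell_1$ is the space of summable sequences $(q_t)_{t\ge0}$ in $\mathbb R^p$, with $\|q\|_1=\sum_{t,i}|[q_t]_i|$. We write $\langle\nu,q\rangle=\sum_t\nu_t^\top q_t$. The sequence $\delta^i$ equals $e_i$ at time $0$ and vanishes afterwards. The operator $S$ delays a sequence by one step, inserting a zero, and $\sigma$ removes its first term.

## III. Problem Formulation

**Assumption 1.** The matrices $A,B,C,D$ are known, $(A,B)$ is stabilizable, and no row of $C$ vanishes. The input is unconstrained.

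We fix $K$ such that $A_K=A+BK$ is Schur stable.

**Assumption 2.** The sequences $k_i(t)\in[0,\kappa]$ and $d_i(t)\in[0,\bar d]$ are arbitrary, where $\bar d\ge0$.

The set of possible forces at state $x$ is therefore

$$\Lambda(x)=\{\lambda:\ 0\le\lambda\le\kappa(Cx)_+\}.$$

**Assumption 3.** One of two information patterns is fixed. Under *state feedback*, $u(t)$ is a function of $x(0),\dots,x(t)$. Under *force feedback*, it may also depend on $\lambda(0),\dots,\lambda(t)$.

These assumptions hold throughout. We call $\kappa$ *tolerable* if some causal policy makes the origin globally exponentially stable, uniformly over the uncertainty. The *stiffness margin* $\kappa^*$ is the supremum of the tolerable values. The policy may depend on $\kappa$.

**Remark 1.** The DC model of [1] is $x^+=Ax+Bu+\gamma(t,x)-\eta(t,x)$. Suppose that its mode at the origin is known, in the sense that each entry of $\gamma$ and $\eta$ has the form

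$$\max\Big\{0,\ \max_j\big(f_j(t)x-d_j(t)\big)\Big\},\qquad d_j(t)\ge0,\quad f_j(t)\in\kappa\,\mathrm{conv}\{0,C_1,\dots,C_r\}.$$

This entry lies between $0$ and $\kappa\sum_i(C_ix)_+$. For each entry, give every $C_i$ a wall whose $D_i$ is the corresponding signed unit vector. Every trajectory of the DC model is then a trajectory of (1), so Theorem 1(i) applies.

If the slopes vary independently and the offsets may vanish, the DC model can also produce zero force, or the full force of any single wall. The proof of Theorem 1(ii) uses only these forces, so it applies too. Uncertain wall orientations are thus covered.

## IV. Contact Zeros and Rebounds

A *contact zero* is a triple $(z,\xi,v)$ with real $z\ge1$, $\xi\in\mathbb R^n$ and $0\ne v\ge0$ such that

$$z\xi^\top=\xi^\top A+v^\top C,\qquad \xi^\top B=0.\tag{2}$$

Its *support* is $\mathcal I=\{i:[v]_i>0\}$. Along (1),

$$\xi^\top x(t+1)=z\,\xi^\top x(t)-v^\top Cx(t)+\xi^\top D\lambda(t).\tag{3}$$

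Thus a positive value of $\xi^\top x$ cannot be reduced while $Cx\le0$. With more walls than inputs, the values of $z$ can fill intervals.

Call a sequence $(h_t)_{t\ge0}$ in $\mathbb R^n$ *admissible* if $h_0=0$, $h_{t+1}-Ah_t\in\operatorname{im}B$ for $t\ge1$, and $h_{t+1}=A_Kh_t$ for all large $t$. An admissible sequence is

- a *motion* if $h_1\in\operatorname{im}B$;
- a *response to wall $i$* if $h_1=D_i$ (state feedback), or if $h_1\in D_i+\operatorname{im}B$ (force feedback).

The *rebound* of wall $i$ is

$$\mu_i(z,v)=\inf\Big\{\sum_{t\ge1}z^{-t}v^\top(Ch_t)_+:\ h\text{ is a response to wall }i\Big\}.\tag{4}$$

It does not depend on $K$, because changing the gain at a late time changes the sum arbitrarily little. By (2) and telescoping, every admissible $h$ satisfies

$$\sum_{t\ge1}z^{-t}v^\top Ch_t=\xi^\top h_1.\tag{5}$$

Our test is the following condition:

$$\text{every contact zero has a wall }i\text{ with }\ \kappa\,\mu_i(z,v)<[v]_i.\tag{T}$$

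Such a wall necessarily lies in the support. Different zeros may use different walls and different responses, and the next step is to combine them.

A *plan* consists of a motion $\bar h$ and finitely many *reservations*. Reservation $\ell$ has a weight $\alpha_\ell\ge0$, a time $s_\ell\ge0$, a wall $i_\ell$ and a response $h^\ell$ to that wall. The *clearance* of the plan is

$$q=-C\bar h+\sum_\ell\alpha_\ell\,S^{s_\ell}\big(\delta^{i_\ell}-\kappa(Ch^\ell)_+\big).\tag{6}$$

Each reservation permits a penetration $\alpha_\ell$ and is charged for the later penetrations that this may cause. The clearances form a convex cone $\mathcal Q\subset\ell_1$ with $S\mathcal Q\subset\mathcal Q$.

**Proposition 1.** Condition (T) holds if and only if there are $q^1,\dots,q^p\in\mathcal Q$ with

$$\|(\delta^j-q^j)_+\|_1\le\tfrac12,\qquad j=1,\dots,p.\tag{7}$$

*Proof.* Suppose that (T) fails at $(z,\xi,v)$, and put $\nu_t=z^{-t}v$. By (4) and (5), $\langle\nu,q\rangle\le0$ on $\mathcal Q$. If $j$ maximizes $[v]_j$, then (7) would give $[v]_j\le\langle\nu,\delta^j-q^j\rangle\le[v]_j/2$, which is impossible.

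Conversely, suppose that (7) cannot be met. Then the convex cone $\{q-b:q\in\mathcal Q,\ 0\le b\in\ell_1\}$ is not dense in $\ell_1$. The Hahn–Banach theorem gives a bounded sequence $0\neq\tilde\nu\ge0$ with $\langle\tilde\nu,q\rangle\le0$ on $\mathcal Q$. We turn it into a geometric sequence.

Fix $\rho<1$ larger than the spectral radius of $A_K$, so that every $q\in\mathcal Q$ is $O(\rho^t)$. For $\rho<\beta\le1$ let

$$\mathcal N_\beta=\big\{\nu:\ \mathbf 1^\top\nu_0=1,\ \ 0\le\beta\nu_{t+1}\le\nu_t\ \ \forall t,\ \ \langle\nu,q\rangle\le0\ \ \forall q\in\mathcal Q\big\}.$$

The entries of $\nu_t$ are at most $\beta^{-t}$. By dominated convergence, the convex set $\mathcal N_\beta$ is closed, and hence compact, in the product topology.

For $\beta<1$, the set $\mathcal N_\beta$ contains a multiple of $\sum_{s\ge0}\beta^s\sigma^s\tilde\nu$, because $\langle\sigma^s\tilde\nu,q\rangle=\langle\tilde\nu,S^sq\rangle\le0$. These sets shrink as $\beta$ increases to $1$, so their intersection $\mathcal N_1$ is non-empty.

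Every $\nu\in\mathcal N_1$ has $\nu_1\ne0$. Otherwise $\nu_t=0$ for all $t\ge1$, and pairing with $\delta^i-\kappa(Ch)_+$ would give $\nu_0\le0$. Hence $\nu\mapsto\sigma\nu/(\mathbf 1^\top\nu_1)$ maps $\mathcal N_1$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point, which has the form $\nu_t=z^{-t}v$ with $z\ge1$ and $0\ne v\ge0$.

Set $\xi^\top=v^\top C(zI-A_K)^{-1}$. Pairing $\nu$ with the clearances of the motions $h_t=\pm A_K^{t-1}Bu$, $t\geq1$, gives $\xi^\top B=0$, and (2) follows. Pairing it with $\delta^i-\kappa(Ch)_+$ for all responses $h$ gives $[v]_i\le\kappa\mu_i(z,v)$ for every $i$. Thus (T) fails. ∎

The converse part of our theorem uses a rank condition on the system matrix

$$P_{\mathcal I}(w)=\begin{bmatrix}A-wI&B\\C_{\mathcal I}&0\end{bmatrix},\qquad w\in\mathbb C.$$

We say that $P_{\mathcal I}$ *drops rank* at $w$ if its rank there is below its maximum over $\mathbb C$. A contact zero with support $\mathcal I$ is *regular* if one of the following holds.

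- **(R1)** $P_{\mathcal I}$ drops rank nowhere on the circle $|w|=z$.
- **(R2)** $P_{\mathcal I}$ has full row rank on this circle except at $w=z$, where its left kernel is one-dimensional.

**Proposition 2.** For Lebesgue-almost all $(A,B,C)$ of given positive dimensions, every contact zero is regular.

*Proof.* It suffices to treat each of the finitely many sets $\mathcal I$. If $m\ge n$, then almost every $B$ is onto, and $P_{\mathcal I}$ has constant rank $n+\operatorname{rank}C_{\mathcal I}$. If $m<n$ and $|\mathcal I|\ne m$, we use the fact that the system matrix of almost every non-square system has full rank at all $w\in\mathbb C$ [17]. Both cases give (R1).

If $|\mathcal I|=m<n$, then $C_{\mathcal I}B$ is almost always invertible. The left kernel of $P_{\mathcal I}(w)$ then has the dimension of $\ker(Z-wI)$, where $Z$ is the compression of $A$ to $\ker C_{\mathcal I}$ along $\operatorname{im}B$. The map $A\mapsto Z$ is linear and onto. Almost every $Z$ has simple eigenvalues, with no real eigenvalue sharing its modulus with another eigenvalue. This gives (R2). ∎

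## V. Synthesis of Stabilizing Policies and Its Limits

We first reduce stabilization to a summability bound, which we then obtain from (7). Next we construct the sequences needed for the converse. The main theorem follows.

### A. Stability via Polyhedral Lyapunov Functions

Call a function *polyhedral* if it is a maximum of finitely many linear functions.

**Lemma 1.** Suppose that a causal policy guarantees $\sum_t\|x(t)\|_1\le c\|x(0)\|_1$ for all initial states and all uncertainties. Then there are a polyhedral $V$ with $\|x\|_1\le V(x)\le c\|x\|_1$ and a static policy such that

$$V(x(t+1))\le\Big(1-\frac1{2c}\Big)V(x(t)).$$

The policy is a continuous piecewise-linear function of $x$ under state feedback, and of $Ax+D\lambda$ under force feedback.

*Proof.* Under state feedback define

$$(TV)(x)=\min_u\max_{\lambda\in\Lambda(x)}V(Ax+Bu+D\lambda).$$

Under force feedback exchange the minimum and the maximum.

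The operator $T$ preserves non-negative polyhedral functions. Indeed, for $r\ge0$,

$$\max_{0\le\lambda\le r}V(a+D\lambda)=\max_\Sigma V(a+D\Sigma r),$$

where $\Sigma$ ranges over diagonal $0$–$1$ matrices. The right side is convex in $(a,r)$, and the left side is non-decreasing in $r$. Substituting $r=\kappa(Cx)_+$ therefore gives a convex, homogeneous, piecewise-linear function. Minimizing over $u$, before or after this step, preserves these properties.

Let $V_0=\|\cdot\|_1$ and $V_{N+1}=\|\cdot\|_1+TV_N$. These functions increase with $N$. By dynamic programming, the uncertainty can force $\sum_{t\le N}\|x(t)\|_1\ge V_N(x(0))$ against any causal policy. Hence $V_N\le c\|\cdot\|_1$.

The limit is finite and convex, hence continuous, so convergence is uniform on the unit sphere by Dini's theorem. Choose $N$ with $V_{N+1}-V_N\le\frac12\|\cdot\|_1$, and put $V=V_N$. Then

$$TV\le V-\tfrac12\|\cdot\|_1\le\Big(1-\frac1{2c}\Big)V.$$

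The input must minimize a non-negative polyhedral function $F(a,u)$, where $a=x$ or $a=Ax+D\lambda$. Choose a complete simplicial fan on whose cones $\min_uF(a,u)$ is linear. Pick a minimizer at a generator of each ray and interpolate linearly on each cone. By sublinearity of $F$, the interpolated input is a minimizer everywhere. ∎

### B. Execution of Plans

**Lemma 2.** If (7) holds, then the hypothesis of Lemma 1 holds.

*Proof.* Let $r^j=(\delta^j-q^j)_+$. For $a\in\ell_1$ define

$$Qa=\sum_{s,j}[a_s]_jS^sq^j,\qquad Ra=\sum_{s,j}[a_s]_jS^sr^j.$$

The operator $R$ preserves non-negativity and has norm at most $\frac12$. For $a\ge0$ we have $a\le Qa+Ra$.

Put $b_t=(CA_K^tx(0))_+$ and $a=\sum_{k\ge0}R^kb$. Then $a\geq0$, $\|a\|_1\le2\|b\|_1$, and $b=a-Ra\le Qa$.

The sequence $Qa$ has the form (6) for a superposition of delayed and scaled copies of the $p$ plans. This superposition has finitely many reservations at each time, and its responses come from a fixed finite list. Both $\sum_\ell\alpha_\ell$ and $\sum_t\|\bar h_t\|$ are bounded by a constant times $\|x(0)\|$. At time $t$, the inequality $b\le Qa$ reads

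$$b_t+C\bar h_t+\kappa\sum_{s_\ell<t}\alpha_\ell(Ch^\ell_{t-s_\ell})_+\ \le\ \sum_{s_\ell=t}\alpha_\ell e_{i_\ell}.\tag{8}$$

We show by induction that the controller can maintain

$$x(t)=A_K^tx(0)+\bar h_t+\sum_{s_\ell<t}\lambda_\ell h^\ell_{t-s_\ell},\qquad 0\le\lambda_\ell\le\kappa\alpha_\ell.\tag{9}$$

This holds at $t=0$. If it holds at $t$, then $Cx(t)$ is at most the left side of (8). The force can therefore be split as $\lambda(t)=\sum_{s_\ell=t}\lambda_\ell e_{i_\ell}$ with $0\le\lambda_\ell\le\kappa\alpha_\ell$.

By the definitions of motions and responses, the right side of (9) at time $t+1$ differs from $Ax(t)+D\lambda(t)$ by a vector in $\operatorname{im}B$. Choose $u(t)$ to supply this vector.

Under state feedback we have $h_1^\ell=D_{i_\ell}$, so this vector does not depend on $\lambda(t)$. The splitting is then done after $x(t+1)$ is observed, using any element of $\Lambda(x(t))$ consistent with that observation.

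Summing the norms in (9) over $t$ proves the lemma. ∎

### C. Adjoint Sequences

Fix a contact zero $(z,\xi,v)$. A sequence $\psi=(\xi_t,\nu_t)_{t\ge1}$ is *adjoint* if

$$z\xi_t^\top=\xi_{t+1}^\top A+\nu_t^\top C,\qquad \xi_{t+1}^\top B=0\qquad(t\ge1).\tag{10}$$

Under force feedback we also require $\xi_1^\top B=0$. Adjoint sequences form a vector space that is invariant under $\sigma$ and contains the constant sequence $\bar\psi=(\xi,v)$.

Let $P$ be the system matrix with all walls included. Equation (10) is equivalent to the power series identity

$$\hat\omega(s)P(zs)=[\,z\xi_1^\top\ \ 0\,],\qquad \hat\omega(s)=\sum_{t\ge1}[\,\xi_{t+1}^\top\ \ \nu_t^\top\,]s^{t-1}.\tag{11}$$

**Lemma 3.** For each $i$ there is a bounded adjoint sequence with $0\le\nu_t\le v$ for all $t$ and $\xi_1^\top D_i=\mu_i(z,v)$.

*Proof.* Let $J(x)$ be the infimum of the sum in (4) over admissible $h$ with $h_1=x$. Let $J_0(x)=\inf_uJ(x+Bu)$. Both functions are finite, non-negative and sublinear. Thus $J$ is the support function of a compact convex set $\Xi$, and $J_0$ is the support function of $\Xi_0=\Xi\cap\ker B^\top$.

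Separating the first term of the sum gives $zJ(x)=v^\top(Cx)_++J_0(Ax)$. Equivalently,

$$z\,\Xi=\{C^\top\nu:0\le\nu\le v\}+A^\top\Xi_0.\tag{12}$$

The rebound equals $J(D_i)$ under state feedback and $J_0(D_i)$ under force feedback. Choose $\xi_1$ attaining it in $\Xi$ or $\Xi_0$, respectively. Applying (12) repeatedly produces the sequence. ∎

**Lemma 4.** Suppose that all entries of $v$ are positive, the contact zero is regular, and $\mu_i(z,v)>0$. Then there is an adjoint sequence $\psi^i=(\xi_t^i,\nu_t^i)$ such that

1. $\psi^i$ converges exponentially to $\bar\psi$;
2. the entries of $\nu_t^i$ are bounded below by a positive constant;
3. $(\xi_1^i)^\top D_i>0$.

*Proof.* Take $\psi$ from Lemma 3, and choose $\varepsilon>0$ with $\mu_i(z,v)+2\varepsilon\xi^\top D_i>0$. It suffices to find an adjoint $\psi'$ with the same $\xi_1$, with $\nu'_t\ge-\varepsilon v$, and converging exponentially to $c\bar\psi$ for some $c\ge0$. We can then take

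$$\psi^i=\frac{\psi'+2\varepsilon\bar\psi}{c+2\varepsilon}.$$

Since $\psi$ is bounded, $\hat\omega$ is analytic for $|s|<1$ and is $O(1/(1-|s|))$ there.

*Case (R2).* By (11), $\hat\omega$ is rational and has no pole where $P(zs)$ has full row rank. Its only possible pole in the closed unit disc is therefore a simple pole at $s=1$. Hence $\psi$ converges exponentially. Its limit lies in the left kernel of $P(z)$, so it equals $c\bar\psi$, with $0\le c\le1$ because $0\le\nu_t\le v$. Take $\psi'=\psi$.

*Case (R1).* Write the Smith form

$$P(zs)=U_1(s)\begin{bmatrix}\Delta(s)&0\\0&0\end{bmatrix}U_2(s).$$

Here $U_1,U_2$ are unimodular polynomial matrices, and $\Delta(s)$ is invertible for $|s|=1$. The polynomial matrix $\Pi=U_1\begin{bmatrix}I&0\\0&0\end{bmatrix}U_1^{-1}$ satisfies $\Pi(s)P(zs)=P(zs)$. By (11),

$$\hat\chi:=\hat\omega\,\Pi=[\,z\xi_1^\top\ \ 0\,]\,U_2^{-1}\begin{bmatrix}\Delta^{-1}&0\\0&0\end{bmatrix}U_1^{-1}.$$

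The first expression has no pole in the open disc, and the second has none on the circle. So the coefficients of $\hat\chi$ decay exponentially.

For $0<\beta<1$ put

$$\hat\omega_\beta(s)=\hat\chi(s)+\hat\omega(\beta s)\big(I-\Pi(s)\big).$$

This series solves (11) with the same $\xi_1$, and its coefficients decay exponentially. Moreover,

$$\hat\omega_\beta(s)-\hat\omega(\beta s)=\hat\chi(s)-\hat\chi(\beta s)+\hat\omega(\beta s)\big(\Pi(\beta s)-\Pi(s)\big).$$

The coefficients of the right side tend to zero uniformly as $\beta\uparrow1$. The $\nu$-coefficients of $\hat\omega(\beta s)$ are non-negative. For $\beta$ close to $1$, the series $\hat\omega_\beta$ therefore defines the required $\psi'$, with $c=0$. ∎

### D. Main Result

**Theorem 1.** Let Assumptions 1–3 hold.

**(i)** If (T) holds, then $\kappa$ is tolerable. The policy can be chosen static, continuous and piecewise-linear in the measurements, with a polyhedral Lyapunov function.

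**(ii)** Suppose that some regular contact zero has $\mu_i(z,v)>0$ for every $i$ in its support. Then $\kappa^*<\infty$. More precisely, there is a non-empty open cone of initial states with the following property for all large $\kappa$. Against any causal policy, some uncertainty sequence gives $\inf_t z^{-t}\|x(t)\|>0$.

**(iii)** Suppose that all contact zeros are regular, as holds for almost all $(A,B,C)$. Then, for every $D$,

$$\kappa^*=\infty\iff\text{every contact zero has a wall }i\text{ in its support with }\mu_i(z,v)=0.$$

*Proof.* Part (i) follows from Proposition 1 and Lemmas 1 and 2. Part (iii) follows from (i), (ii) and Proposition 2. It remains to prove (ii).

Set the stiffnesses outside the support to zero and delete those walls. The rebounds of the remaining walls do not change, and now all entries of $v$ are positive. Take $\psi^1,\dots,\psi^p$ from Lemma 4 and put $\tau_i=(\xi_1^i)^\top D_i>0$.

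*Step 1: a family of adjoint sequences.* Write $\|\psi\|_\beta=\sup_{t\ge1}\beta^{-t}\|\psi_t\|$. Choose $\beta\in(0,1)$ such that

$$M=\max_i\|\psi^i-\bar\psi\|_\beta<\infty.$$

Note that $\|\sigma\psi\|_\beta\le\beta\|\psi\|_\beta$. Let $\varepsilon>0$ be a lower bound for all entries of all $\nu_t^i$.

Let $\mathcal P$ be the set of adjoint sequences within $\|\cdot\|_\beta$-distance $\varepsilon$ of $\sigma^s\psi^i$ for some $s\ge0$ and some $i$. Every $\psi\in\mathcal P$ has $\nu_t\ge0$ and $\|\psi-\bar\psi\|_\beta\le M+\varepsilon$. Hence

$$W(x)=\sup_{\psi\in\mathcal P}\xi_1^\top x$$

is sublinear and bounded by a constant times $\|x\|$. The open cone $\{W>0\}$ contains $D_1$.

*Step 2: splitting.* Given $\psi\in\mathcal P$, define

$$\pi_i=\frac{[\nu_1]_i}{\kappa\tau_i}\quad(1\le i\le p),\qquad\pi_0=1-\sum_{i=1}^p\pi_i.$$

The weights $\pi_1,\dots,\pi_p$ are non-negative and $O(1/\kappa)$, uniformly on $\mathcal P$. For large $\kappa$ we have $\pi_0\ge\frac12$, and we define an adjoint sequence $\psi^0$ by

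$$\sigma\psi=\sum_{j=0}^p\pi_j\psi^j.\tag{13}$$

Then $\psi^0-\sigma\psi=\sum_{i\ge1}(\pi_i/\pi_0)(\sigma\psi-\psi^i)$. For all large $\kappa$, uniformly on $\mathcal P$, this gives

$$\|\psi^0-\sigma\psi\|_\beta\le2(2M+\varepsilon)\sum_{i\ge1}\pi_i\le(1-\beta)\varepsilon.$$

If $\psi$ is within $\varepsilon$ of $\sigma^s\psi^i$, then $\sigma\psi$ is within $\beta\varepsilon$ of $\sigma^{s+1}\psi^i$. Therefore $\psi^0\in\mathcal P$.

*Step 3: choice of the uncertainty.* Fix a causal policy and a history ending at $x$. Consider $p+1$ options: no wall acts, or only wall $i$ acts, with $k_i=\kappa$ and $d_i=0$. The successors are

$$x^0=Ax+Bu^0,\qquad x^i=Ax+Bu^i+\kappa D_i(C_ix)_+,$$

where $u^j$ is the input that the policy applies under option $j$.

For any $\psi\in\mathcal P$ we have $\sum_j\pi_j(\xi_1^j)^\top Bu^j=0$. Under force feedback each term vanishes. Under state feedback all $u^j$ coincide, and by (13) the sum is $\xi_2^\top Bu^0=0$. Using (13), $\nu_1\ge0$ and (10), we obtain

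$$\max_jW(x^j)\ \ge\ \sum_{j=0}^p\pi_j(\xi_1^j)^\top x^j\ =\ \xi_2^\top Ax+\nu_1^\top(Cx)_+\ \ge\ z\,\xi_1^\top x.$$

The successors do not depend on $\psi$, so $\max_jW(x^j)\ge zW(x)$. Choosing a maximizing option at every step gives $W(x(t))\ge z^tW(x(0))$. This proves (ii) on the cone $\{W>0\}$. ∎

**Remark 2.** An uncertain partition alone causes the obstruction in (ii). Suppose that $k_i\equiv\kappa$ is known and $\bar d>0$. Near the origin a wall is switched off by moving it to $\bar d$, so Step 3 rules out even local asymptotic stabilization.

If instead the walls stay at fixed positive distances and only the stiffnesses vary in $[0,\kappa]$, Step 3 gives $W(x^+)\ge zW(x)-c$ for a constant $c$. This rules out global stabilization when $z>1$.

**Remark 3.** For controllable $(A,B)$, take $A_K$ nilpotent, so that plans have finite duration. Reservations with the same time and wall can be merged without reducing the clearance, because $(\cdot)_+$ is subadditive. For duration $N$, the search for (7) is then a linear program in $\bar h$, $\alpha_\ell$ and $\alpha_\ell h^\ell$. Its size is polynomial in $n,m,p,N$, and it is feasible for some $N$ exactly when (T) holds. Lemma 2 turns a solution into a policy with memory and summable trajectories, without listing any regions. We claim no bound on $N$.

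The first corollary allows arbitrary dynamics beyond the walls, with any number of pieces and any partition.

**Corollary 1.** Under Assumption 1, consider $x^+=Ax+Bu+\phi(t,x)$, where $\phi$ is unknown, is $L$-Lipschitz in $x$, and vanishes on $\{Cx\le0\}$. A robustly and globally exponentially stabilizing state feedback exists for every $L$ if and only if there is no contact zero.

*Proof.* By Hoffman's bound [18], the distance from $x$ to $\{Cx\le0\}$ is at most a constant times $\sum_i(C_ix)_+$. Hence each entry of $\phi$ is bounded in magnitude by $\kappa\sum_i(C_ix)_+$, for some $\kappa$ depending on $L$ and $C$. This uncertainty is covered by (1) with $2n$ copies of each wall, acting along the directions $\pm e_j$. If there is no contact zero, copying walls creates none, and Theorem 1(i) applies.

Conversely, let $(z,\xi,v)$ be a contact zero. If $\xi\ne0$, take $\phi=\xi\,v^\top(Cx)_+/\|\xi\|^2$. Then (2) gives $\xi^\top x^+\ge z\xi^\top x$ for every input.

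If $\xi=0$, then $v^\top C=0$. Hence $\max_{i\in\mathcal I}C_ix\ge c\|C_{\mathcal I}x\|$ for some $c>0$. For a maximizing $i$, let the uncertainty choose between $\phi=0$ and $\phi=LC_i^\top(C_ix)_+/\|C_i\|^2$. The two values of $C_ix^+$ differ by $LC_ix$. One choice thus gives $\|C_{\mathcal I}x^+\|\ge\frac12Lc\|C_{\mathcal I}x\|$, which prevents convergence when $L\ge2/c$. ∎

The second corollary gives a class on which (T) is exact at every $\kappa$.

**Corollary 2.** Assume force feedback and the following.

- For some $r\ge1$, we have $CA^jB=0$ and $CA^jD=0$ for $0\le j<r-1$, and $CA^{r-1}B$ has full row rank.
- Up to scaling there is exactly one contact zero $(z,\xi,v)$, and $[\xi^\top\ v^\top]$ spans the left kernel of $P(z)$.
- $P(w)$ has full row rank at every other $w$ with $|w|\ge z$.

Then $\kappa$ is tolerable if and only if $\kappa\,\xi^\top D_i<[v]_i$ for some $i\in\mathcal I$. Hence

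$$\kappa^*=\max_{i\in\mathcal I}\frac{[v]_i}{(\xi^\top D_i)_+},\tag{14}$$

where a zero denominator gives $\infty$.

*Proof.* Take $\psi$ from Lemma 3. As in case (R2) of Lemma 4, $\hat\omega$ is rational, and now its only possible finite pole is a simple one at $1$. Thus $\psi'=\psi-c\bar\psi$ has finite support for some $c\in[0,1]$. By (10),

$$(\xi'_t)^\top=\sum_{s\ge t}z^{t-s-1}(\nu'_s)^\top CA^{s-t}.$$

If the last non-zero $\nu'_N$ had $N\ge r$, we would get $(\xi'_{N-r+1})^\top B=z^{-r}(\nu'_N)^\top CA^{r-1}B\ne0$. This is impossible for an adjoint sequence. So $\nu'_s=0$ for $s\ge r$, and $(\xi'_1)^\top D=0$. Therefore $\mu_i(z,v)=c\,\xi^\top D_i\le(\xi^\top D_i)_+$, and Theorem 1(i) gives sufficiency.

Now suppose that $\kappa\,\xi^\top D_i\ge[v]_i$ for all $i\in\mathcal I$. Take $d_i=0$ and $k_i=[v]_i/(\xi^\top D_i)$ on $\mathcal I$, and $k_i=0$ elsewhere. Then (3) gives $\xi^\top x^+\ge z\xi^\top x$ for every input, with $\xi\neq0$. ∎

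**Remark 4.** In general the rebound cannot be replaced by the sign of $\xi^\top D_i$. Consider one wall with output $y$ in the system

$$\zeta_j^+=z_j\zeta_j+y+\lambda\quad(j=1,2),\qquad y^+=u,\qquad z_1>z_2\ge1.$$

The contact zeros $(z_j,-e_j,1)$ are regular, and both have the favourable sign $\xi^\top D=-1$. By (5), every response satisfies $\sum_tz_j^{-t}Ch_t=-1$ for $j=1,2$. The first identity gives $\sum_tz_2^{-t}(-Ch_t)_+\ge z_1/z_2$. The second then gives $\mu_1(z_2,1)\ge z_1/z_2-1>0$. So the margin is finite.

## VI. Examples

Both examples use small-angle models and a forward-Euler step $dt$.

### A. Inverted Pendulum with One or Two Walls

*1) System Model:* Take the torque-driven pendulum of [1], with mass $m_p$ and horizontal tip position $y=Cx$. In terms of the new input $\tilde u=CA^2x+CABu$, it obeys

$$y(t+2)=\tilde u(t)-\frac{dt^2}{m_p}\lambda(t).$$

*2) Analysis:* With one wall there is no contact zero, so $\kappa^*=\infty$ under state feedback. Indeed, $\tilde u=0$ gives $y(t)\le0$ for $t\ge2$, and hence $x(4)=0$.

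Now add the mirror-image wall. Every $z\ge1$ becomes a regular contact zero, with $\xi=0$ and $v=[1\ 1]^\top$. Under force feedback both rebounds vanish, since $D_i\in\operatorname{im}B$, and so $\kappa^*=\infty$. Under state feedback both rebounds equal $z^{-2}dt^2/m_p$. Theorem 1 then gives $m_p/dt^2\le\kappa^*<\infty$.

*3) Discussion:* With unconstrained torque, the force sensor is unnecessary for one wall. For two walls it turns a finite margin into an infinite one.

Without the sensor, $y(t+2)$ ranges over an interval of length $\kappa\,dt^2|y(t)|/m_p$, which the input can centre at zero. The exact two-wall margin is therefore $2m_p/dt^2$. Thus (T) can underestimate a finite margin outside the class of Corollary 2.

### B. Cart-Pole against a Wall

*1) System Model:* A cart of mass $m_c$ at position $x_c$ carries a light rod, with a mass $m_p$ at distance $l$ above the pivot. One wall can touch the rod at signed distance $a$ from the pivot, so $y=x_c+a\theta$. Negative $a$ describes a tail below the pivot. With $x_p=x_c+l\theta$, the equations before discretization are

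$$m_c\ddot x_c+m_p\ddot x_p=u-\lambda,\qquad \ddot x_p=g\theta-\frac{a}{m_pl}\lambda.$$

*2) Analysis:* If $a=l$, there are no zeros. Otherwise $\theta=(x_p-y)/(l-a)$, and the zeros are $1\pm dt\,\omega$ with $\omega^2=g/(l-a)$.

For $a>l$ these zeros lie outside the unit disc but are not real. Hence $\kappa^*=\infty$ for all $a\ge l$, even under state feedback.

For $a<l$ there is one contact zero, given by

$$z=1+dt\,\omega,\qquad v=1,\qquad \xi^\top x=\frac{\dot x_p+\omega x_p}{dt\,\omega^2},\qquad \xi^\top D=-\frac{a(l-a)}{m_pgl}.$$

Corollary 2 applies with $r=2$. Under force feedback we conclude that

$$\kappa^*=\begin{cases}\infty,&a\ge0,\\[4pt]\dfrac{m_pgl}{|a|\,(l+|a|)},&a<0.\end{cases}$$

*3) Discussion:* Any stiffness bound is tolerable when contact occurs at or above the pivot. Below the pivot there is a sharp limit, which depends on neither the cart mass nor the time step.

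## VII. Conclusion

For a known stabilizable linear mode with uncertain one-sided walls and unconstrained inputs, robust stabilization can be obstructed only at contact zeros. Small rebounds at these zeros give a continuous piecewise-linear stabilizing policy. When the zeros are regular, the test decides exactly whether every stiffness bound is tolerable. The converse at irregular zeros, a general formula for finite margins, and the effect of input bounds are not settled here.
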